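# A FOURTH-ROOT LAW FOR U-STATISTIC CRITERIA IN THE CONTAMINATED NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum L2 method fits a model by minimising an unbiased estimate of a distance. This paper asks how robust any method of that kind can be in high dimension. The criterion may be any bounded U-statistic of order $m$. The model is the $p$-variate normal with unknown mean and identity covariance, and a fraction $\varepsilon\le1/20$ of the distribution is arbitrary. The criterion must prefer the true mean to distant values by a margin that is at least inverse polynomial in $p/\varepsilon$. For every $m\ge3$ the smallest attainable bias is then
$$\varepsilon\max\{1,\ p/(1+\varepsilon m)\}^{1/4},$$
up to logarithmic factors. Thus no such criterion of fixed order is robust uniformly in the dimension, and the minimax bias requires about $p/\varepsilon$ observations at a time. For an unknown covariance matrix the lower bound is proved in total variation, with $p^2$ in place of $p$ and capped at a constant.

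**1. Criteria of order $m$.** Suppose that $X_1,\ldots,X_n$ are drawn independently from a distribution $P$ on $\mathbb R^p$, and that the normal distribution $\mathcal N_\theta=\mathcal N(\theta,I)$ is to be fitted. Hjort (1994) observed that the weighted L2 distance from $P$ to the model can be estimated by a plain average, apart from a term free of $\theta$. This gives robust estimates without density smoothing. The general form of the idea is to minimise
$$Q_n(\theta)=\operatorname{ave}\,\rho(X_{i_1},\ldots,X_{i_m};\theta),\tag{1.1}$$
the average being over distinct indices. Here $\rho$ is any bounded measurable function, scaled to take values in $[0,1]$. We call this a *criterion of order $m$* and write $Q(P,\theta)$ for its expectation. It is *invariant* if $\rho$ is unchanged when the same isometry of $\mathbb R^p$ is applied to all its arguments.

The L2 criterion with a fixed bounded weight has order one, as do the density power divergences of Basu, Harris, Hjort and Jones (1998) with positive exponent. Maximum mean discrepancies with bounded kernels have order at most two. Any bounded loss computed on batches of $m$ points has order $m$.

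We measure robustness at the distributions $P=(1-\varepsilon)\mathcal N_\mu+\varepsilon H$, with $H$ arbitrary. A criterion has *bias bound $b$ with margin $\tau$* if, for all $\mu$ and $H$,
$$Q(P,\theta)\ge Q(P,\mu)+\tau\quad\text{whenever }|\theta-\mu|\ge b.\tag{1.2}$$
The margin makes the preference for $\mu$ visible in a sample. By Hoeffding's inequality, about $m\tau^{-2}\log M$ observations suffice for $\mu$ to beat $M$ given distant rivals.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, a prime denotes transposition, and
$$B=\max\Bigl\{1,\frac p{1+\varepsilon m}\Bigr\}^{1/4}.$$

**Theorem 1.** *Let $p\ge2$ and $0<\varepsilon\le1/20$.*

*(i) If a criterion of order $m\ge1$ has bias bound $b$ with margin $\tau\in(0,1]$, then $b>\varepsilon$ and*
$$b\ge c\,\varepsilon B/\log(2m/\tau).$$
*For invariant criteria this remains true when $Q(P,\mu)$ in (1.2) is replaced by $\inf_\theta Q(P,\theta)$.*

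*(ii) For every $m\ge3$ there is an invariant criterion of order $m$, depending on $p$ and $\varepsilon$, with bias bound $C\varepsilon B\log(p/\varepsilon)$ and margin $(\varepsilon/p)^C$.*

At margin $(\varepsilon/p)^C$, and ignoring logarithms, there are three regimes. Order three gives bias $\varepsilon p^{1/4}$, and nothing more is gained until $m$ reaches $1/\varepsilon$. The bias then falls as $(\varepsilon^3p/m)^{1/4}$. It reaches its final value $\varepsilon$ at $m=p/\varepsilon$.

Bias of order $\varepsilon$ is attained by methods of other kinds, such as Tukey's median (Chen, Gao and Ren, 2018) and filtering (Diakonikolas et al., 2018). For maximum mean discrepancy, the guarantee of Chérief-Abdellatif and Alquier (2022) is of order $\varepsilon\sqrt p$. Roy et al. (2026) obtain dimension-free breakdown points for minimum divergence estimators of location, which shows that the bias is finite but does not give its size. He and Simpson (1993) showed that locally linear estimators lose a factor $\sqrt p$ as $\varepsilon\to0$ with the estimator held fixed. That result does not apply at a given $\varepsilon$, and part (ii) does better than $\varepsilon\sqrt p$.

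The technically closest work is that of Canonne et al. (2023) on robust testing of a normal mean. The quantity $p\varepsilon^3/b^4$ is one of the terms in their sample size. We also borrow from their tests the idea of combining sums and variances of inner products after screening small subsets. Testing bounds do not give Theorem 1, however. An average over many blocks can exploit a very small advantage in each, so (i) needs block distributions that are exponentially close. Part (ii) must also work when a block is far too short to support a test. Matching moments along a hidden direction is a device of Diakonikolas, Kane and Stewart (2017), and the duality argument below follows Lepski, Nemirovski and Spokoiny (1999).

**2. Two contaminations with equal moments.** Two densities $f_0,f_1$ within total variation distance $\varepsilon$ have a common contamination, since $(1-\varepsilon)\max(f_0,f_1)$ has mass at most one. This applies to normal means $2\varepsilon$ apart. It gives $b>\varepsilon$ under either version of (1.2), and settles (i) when $B=1$. For the general case we need the following.

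**Lemma 1.** *Let $L>0$, let $D$ be a positive integer, and let $0<\delta\le\varepsilon L/(2D)$. Put $a_0=-\delta$ and $a_1=\delta$. There are probability distributions $\pi_0,\pi_1$ on $[-L,L]$, with the same first $D$ moments, such that $\pi_i$ has mass at least $1-\varepsilon$ at $a_i$.*

*Proof.* For a polynomial $f$ of degree at most $D$, Bernstein's inequality bounds the derivative at $a$ by $D(L^2-a^2)^{-1/2}\max_{[-L,L]}|f|$. Hence
$$|f(a_1)-f(a_0)|\le2\varepsilon\max_{[-L,L]}|f|.$$
By the Hahn–Banach theorem there is a signed measure $\nu$ on $[-L,L]$, of norm at most $2\varepsilon$, with $\int f\,d\nu=f(a_1)-f(a_0)$ for all such $f$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have equal masses, at most $\varepsilon$.

Write $\Delta_a$ for unit mass at $a$. Then $\Delta_{a_0}+\nu_+$ and $\Delta_{a_1}+\nu_-$ have the same moments up to order $D$. Multiply both by $1-\varepsilon$ and place the remaining mass at zero. ∎

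If $A\sim\pi_i$ and $|\alpha|\le2\delta$, then
$$|A-\alpha|\le2L,\qquad \mathrm E(A-\alpha)^2\le9\delta^2+4\varepsilon L^2\le5\varepsilon L^2.\tag{2.1}$$
The two shifted distributions still share their first $D$ moments.

**3. The lower bound for location.** Put $q=p-1$ and use Lemma 1 with
$$L^4=\frac q{50(1+\varepsilon m)},\qquad\delta=\frac{\varepsilon L}{2D}.$$

**Lemma 2.** *Fix $|\alpha|\le2\delta$ and let $v$ be uniform on $\{\pm q^{-1/2}\}^q$. Observe $(A_l-\alpha)v+Z_l$ for $l=1,\ldots,m$, where the labels $A_l\sim\pi_i$, the standard normal vectors $Z_l$ and $v$ are independent. The laws of the sample for $i=0$ and $i=1$ are within $Cme^{-D/2}$ in total variation.*

*Proof.* Change the label distribution from $\pi_0$ to $\pi_1$ for one observation at a time. At each step, reveal the other $m-1$ observations and their labels. It suffices to show that the two predictive distributions of the remaining observation are, on average, within $Ce^{-D/2}$.

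Let $v_1,v_2$ be independent draws from the posterior distribution of $v$. Let $M_j$ be the difference between the $j$th moments of the two shifted label distributions. Take the predictive densities relative to $\mathcal N_0$. The squared $L^2(\mathcal N_0)$ norm of their difference is
$$\sum_{j>D}\frac{M_j^2}{j!}\,\mathrm E(v_1'v_2)^j,$$
because the likelihood ratios of $\mathcal N_x$ and $\mathcal N_y$ have inner product $e^{x'y}$. Now $|M_j|\le2(2L)^j$, and $\mathrm E(v_1'v_2)^j=\|\mathrm Ev_1^{\otimes j}\|^2\ge0$. The sum is therefore at most
$$4e^{-D}\,\mathrm E\exp(u\,v_1'v_2),\qquad u=4eL^2.\tag{3.1}$$

Next average over the revealed observations, keeping their labels fixed. Put $\gamma=\sum(A_l-\alpha)^2/q$, summed over the revealed labels. The $q$ coordinates are independent, and $(v_1,v_2)$ has the same law as $(v,v_1)$. In each coordinate the product of the two signs thus has mean $\mathrm E\tanh(\gamma+\sqrt\gamma Z)$, with $Z$ standard normal. This is at most $\gamma$, since $\tanh$ is odd and 1-Lipschitz. Hoeffding's lemma gives
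$$\mathrm E\exp(u\,v_1'v_2)\le\exp\{u\gamma+u^2/(2q)\}.$$

Finally average over the labels. By (2.1), $u(A_l-\alpha)^2/q\le1$, and so
$$\mathrm Ee^{u\gamma}\le\exp(10u\varepsilon mL^2/q)\le C.$$
Also $u^2/q\le C$. Hence (3.1) has mean at most $Ce^{-D}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1(i).* Take $D=\lceil C\log(2m/\tau)\rceil$, so that the bound in Lemma 2 is at most $\tau/4$. We show that $b>\delta$. Suppose instead that $b\le\delta$.

Regard $v$ as a vector in $\mathbb R^p$ with last coordinate zero. Let $z$ be independent of $v$ and uniform on a large ball. Given $(z,v)$, let $P_i$ be the law of $z+Av+Z$ with $A\sim\pi_i$. This is a contamination of the normal distribution with mean $\theta_i=z+a_iv$. By (1.2),
$$\{Q(P_0,\theta_1)-Q(P_1,\theta_1)\}+\{Q(P_1,\theta_0)-Q(P_0,\theta_0)\}\ge2\tau.\tag{3.2}$$
As the ball grows, the total variation distance between $(\theta_j,v)$ and the independent pair $(z,v)$ tends to zero. The observations can be written $\theta_j+(A-a_j)v+Z$. Lemma 2 therefore bounds the expectation of each bracket in (3.2) by $\tau/4+o(1)$, a contradiction.

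Now let the criterion be invariant and assume only the weaker version of (1.2). Take $z=0$ and fix a unit vector $v$. Any $\theta$ with $|\theta|\le2\delta$ can be written $\alpha v+\beta e$, with $|\alpha|\le2\delta$ and $e$ a unit vector orthogonal to $v$. By invariance, $Q(P_i,\alpha v+\beta e)$ does not depend on the orthonormal pair $(v,e)$. We may thus let $e$ be the last coordinate vector and average over $v$ as in Lemma 2. This gives
$$|Q(P_0,\theta)-Q(P_1,\theta)|\le\tau/4\quad\text{for all }|\theta|\le2\delta.\tag{3.3}$$
Choose $\theta_i$ to minimise $Q(P_i,\cdot)$ to within $\tau/2$. Then $|\theta_i-a_iv|<\delta$, so $|\theta_i|<2\delta$ and $|\theta_i-a_{1-i}v|>\delta$. The left side of (3.2) is then at least $\tau$, contradicting (3.3). ∎

The same pair $P_0,P_1$ satisfies (3.3) for all invariant criteria of order $m$ at once. The lower bound therefore also holds for the supremum or infimum of any family of their expectations. In particular, optimising such a criterion over a bandwidth or a radial weight function does not escape it.

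**4. Three observations at a time.** We turn to part (ii). The criteria will depend only on the differences $X_i-\theta$, so we take $\theta=0$ and let $\mu$ be the error. We need an upper bound for $\mu=0$ and a larger lower bound for $|\mu|\ge b$, both uniform in $H$.

Put
$$t=C_0\{\log(p/\varepsilon)\}^{1/2},\qquad\Gamma=tp/\varepsilon,\qquad\eta=\Gamma^{-C_1}.$$
Call an error *negligible* if it is at most a fixed power of $\Gamma$ times $\eta^{1/4}$. All thresholds below are bounded by fixed powers of $\Gamma$. By the Cauchy–Schwarz inequality, altering our integrands on sets of probability $O(\eta)$ therefore causes negligible errors, both in mean and in mean square. First choose $C_1$ so that the negligible errors in each bound total less than $\varepsilon^2$. Then choose $C_0$ so large that the tail probabilities $e^{-ct^2}$ are below any required fixed power of $\eta$.

Let $K(x,y)$ be $x'y$ clipped to $[-T,T]$. For a measure $F$ of mass at most one and bounded support, put
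$$d(x)=\int K(x,y)\,dF(y),\qquad\xi=\int y\,dF(y),$$
$$\Psi(F)=\int d\,dF+\lambda\Bigl(\int d^2\,dF-|\xi|^2\Bigr).\tag{4.1}$$
The first term measures $|\mu|^2$. Outliers can cancel it by having negative values of $d$, and the second term charges them for doing so. If $F=G+\varepsilon H_1$ and $r(x)=\int K(x,y)\,dH_1(y)$, symmetry of $K$ gives
$$\begin{aligned}\Psi(F)={}&\iint K\,dG\,dG+\varepsilon\int(2d+\lambda d^2)\,dH_1\\&-\varepsilon^2\int r\,dH_1+\lambda\Bigl(\int d^2\,dG-|\xi|^2\Bigr).\end{aligned}\tag{4.2}$$

In this section take $R=2(\sqrt p+t)$, $T=tR$ and $\lambda=1/(\varepsilon T)$. Note that $T\le R^2$. Project each observation onto the ball of radius $R$, and let $F$ be the resulting law. Here $G$ is the image of $(1-\varepsilon)\mathcal N_\mu$ and $H_1$ is the image of $H$. Then $\Psi(F)$ is the expectation of
$$K(x,y)+\lambda\{K(x,y)K(x,z)-y'z\}\tag{4.3}$$
at three projected observations. This kernel is bounded by $3T/\varepsilon$ in absolute value. There are three cases.

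*The case $\mu=0$.* By symmetry $\int K(x,y)\,dG(y)=0$, so $d=\varepsilon r$ and $|d|\le\varepsilon T$. For $x$ drawn from $G$, projection and clipping have negligible effect. Thus $d(x)=\xi'x$ up to a negligible error, and the last term of (4.2) is at most negligible. Hence
$$\Psi(F)\le3\varepsilon^2T.$$

*The case $|\mu|^2\ge T/4$.* For independent $X,Y\sim\mathcal N_\mu$, the product $X'Y$ has mean $|\mu|^2$ and standard deviation at most $4|\mu|^2/t$. With probability at least $0.99$, it exceeds $0.95|\mu|^2$ and both $|X|$ and $|Y|$ are at most $|\mu|+R/2$. The product of the projections is then at least
$$0.95\min(|\mu|^2,R^2/4)\ge0.95\,T/4.$$
It follows that $\iint K\,dG\,dG\ge0.18\,T$ and $\int d\,dG\ge T/8$. Therefore $\int d^2\,dG\ge T^2/64\ge|\xi|^2$. Since $2d+\lambda d^2\ge-1/\lambda$, we obtain
$$\Psi(F)\ge0.18\,T-2\varepsilon^2T\ge4\varepsilon^2T.$$

*The case $|\mu|^2<T/4$.* We omit negligible errors in the intermediate steps. Projection does not affect $\mathcal N_\mu$, and $G$ gives no mass to $U=\{y:|y'\mu|>T/2\}$. For $x\sim\mathcal N_\mu$ and $y\notin U$ in the ball, clipping is inactive. The first term of (4.2) is thus $(1-\varepsilon)^2|\mu|^2$.

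Put $\beta=\varepsilon H_1(U)$. Under $\mathcal N_\mu$, the function $d$ is within $\beta T$ of a linear function whose coefficient vector is within $\beta R$ of $\xi$. Its $L^2(\mathcal N_\mu)$ norm is therefore at least $|\xi|-2\beta T$, and
$$\int d^2\,dG-|\xi|^2\ge-\varepsilon|\xi|^2-4\beta TR.$$
At points of $U$ in the ball, $|d|\ge(1-\varepsilon)T/2-\varepsilon T\ge0.4T$. Half of the term $\varepsilon\lambda\int d^2\,dH_1$ is thus at least $0.08\lambda\beta T^2$, which covers the loss $4\lambda\beta TR$. For the other half use $2d+\lambda d^2/2\ge-2/\lambda$. As $|\xi|\le|\mu|+\varepsilon R$, we find, with negligible errors included,
$$\Psi(F)\ge\tfrac12|\mu|^2-4\varepsilon^2T.$$

So $\Psi(F)\ge4\varepsilon^2T$ whenever $|\mu|\ge4\varepsilon\sqrt T$. After rescaling to $[0,1]$, the kernel (4.3) has bias bound $4\varepsilon\sqrt T$ with margin $\varepsilon^3/6$. For $m<36t^2$ we have $\sqrt T\le CtB$. This proves (ii) for $3\le m<36t^2$.

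**5. Weights computed within a block.** Now let $m\ge36t^2$. We may assume $m\le\lceil36t^2p/\varepsilon\rceil$, since $B=1$ at that value and further arguments of $\rho$ can be ignored. Put $N=\lfloor m/6\rfloor$ and $k=\lceil2\varepsilon N+t^2\rceil$, so that $3k\le N$. Redefine the constants of Section 4 by
$$R=\sqrt p+2t\sqrt k,\qquad T=9tR,$$
$$s^2=\frac{20R^2}{1+\varepsilon N},\qquad\omega=t^2s,\qquad\lambda=\frac1{\varepsilon\omega}.$$
Since $1+\varepsilon N\le k\le2t^2(1+\varepsilon N)$, we have
$$s\ge t,\qquad\sqrt\omega\le Ct^2B.\tag{5.1}$$

*5.1. The weights.* Form three pairs of blocks, each block holding $N$ observations. Write $X_1,\ldots,X_N$ and $Y_1,\ldots,Y_N$ for one pair. Let $X_I$ be the matrix with columns $X_i$, $i\in I$, and let $\Pi_J$ project onto the span of the $Y_j$, $j\in J$. Call an index set $S$ *$\kappa$-regular* if
$$\|X_I\|\le\kappa R,\qquad\|\Pi_JX_I\|\le2\kappa t\sqrt k,\qquad|X_i'Y_j|\le\kappa t|Y_j|\tag{5.2}$$
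for all $I\subset S$ and all $J$ with $|I|,|J|\le k$, all $i\in S$ and all $j$. The matrix norm is the operator norm.

The pair is *rejected* if there is no 1-regular set of size at least $N-k$, and then nothing is retained. Otherwise retain a largest 3-regular set, breaking ties by index order. Let $F_1$ put mass $1/N$ on each retained $X_i$, and define $F_2,F_3$ in the same way from the other pairs. With $F=\mathrm EF_1$, independence shows that
$$\widehat\Psi=\iint K\,dF_1\,dF_2+\lambda\Bigl\{\iiint K(x,y)K(x,z)\,dF_1(x)\,dF_2(y)\,dF_3(z)-\iint y'z\,dF_2\,dF_3\Bigr\}$$
has expectation $\Psi(F)$.

Represent each observation as an outlier from $H$ with probability $\varepsilon$, and as normal otherwise. Write the normal $X_i$ as $\mu+Z_i$, with $Z_i$ defined for every $i$. Let $\mathcal E$ be the event that each block of the first pair has at most $k$ outliers and that the whole array $(Z_i)$ satisfies (5.2) with $\kappa=1$. Then
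$$\Pr(\mathcal E^c)\le e^{-ct^2}.\tag{5.3}$$
For the outlier counts this is Chernoff's bound. For the rest, recall that a standard Gaussian matrix with $a$ rows and $k$ columns has norm above $\sqrt a+\sqrt k+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Condition on the $Y_j$, take $u=t\sqrt k$, and sum over at most $N^{2k}$ pairs $(I,J)$, using $\log N\le t^2/8$. The third bound in (5.2) follows from the normal tail bound for $N^2$ pairs.

If $\mu=0$, the pair is not rejected on $\mathcal E$.

*5.2. The retained measure.* Suppose that the probability of rejection is below $\eta$. By (5.3) this includes the case $\mu=0$.

With probability at least $1-2\eta$, the event $\mathcal E$ holds and the pair is not rejected. A 1-regular set of size $N-k$ then contains $k$ normal observations. Subtracting their $Z_i$ shows that the constant array $(\mu,\ldots,\mu)$ satisfies (5.2) with $\kappa=2$. Adding the $Z_i$ back shows that the set of all normal observations is 3-regular. By maximality, the number of normal observations dropped is at most the number of outliers.

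Split $F=G+\varepsilon H_1$ into the contributions of normal observations and of outliers. We have shown that
$$G=(1-\varepsilon)\mathcal N_\mu-V,\qquad0\le V\le\mathcal N_\mu,\qquad V(\mathbb R^p)\le2\varepsilon.\tag{5.4}$$
Also $dH_1=w\,dH$ for a function $0\le w\le1$. The measure $F$ is supported in the ball of radius $3R$, and we take $w=0$ outside it.

The regularity of the constant array gives $|\mu|\le2R$. It also gives $|\mu'y|\le2t|y|$ outside a set of $P$-measure at most $2\eta$. Since $F\le P$,
$$K(x,y)=x'y\quad\text{outside a set of }(\mathcal N_\mu\times F)\text{-measure }O(\eta).\tag{5.5}$$

The purpose of the weights is to secure the bounds
$$\int(e'x)^2\,dH_1\le s^2\quad(|e|=1),\qquad\int r^2\,dH_1\le C\omega^2.\tag{5.6}$$
The first integral is at most $9R^2$. Multiplied by $\varepsilon N$, it equals the expected sum of $(e'X_i)^2$ over retained outliers, which is at most $10R^2$ by (5.2) and (5.3). Adding these two bounds proves the first claim. In particular $\xi_H=\int y\,dH_1$ has length at most $s$.

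If $\varepsilon N<1$, the second claim follows from $|r|\le T$. Otherwise define, with sums over the outliers in the second block,
$$\hat r(x)=\frac1{\varepsilon N}\sum_jw(Y_j)K(x,Y_j),\qquad u=\frac1{\varepsilon N}\sum_jw(Y_j)Y_j.$$
The function $w$ is nonrandom. Thus $\hat r(x)$ has mean $r(x)$ and variance at most $T^2/(\varepsilon N)$, and
$$\mathrm E|u|^2\le|\xi_H|^2+9R^2/(\varepsilon N)\le2s^2.$$
For a retained $X_i$, the third bound in (5.2) shows that no clipping occurs in $\hat r(X_i)$, so $\hat r(X_i)=X_i'u$. On $\mathcal E$, the second bound shows that the sum of $(X_i'u)^2$ over retained outliers is at most $36t^2k|u|^2$. The blocks are independent, so the expected sum of $(r-\hat r)^2(X_i)$ over all outliers is at most $T^2$. The event $\mathcal E^c$ contributes negligibly, and hence
$$\varepsilon N\int r^2\,dH_1\le2T^2+144t^2ks^2+1\le C\varepsilon N\,t^4s^2.$$
This proves (5.6).

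*5.3. The criterion.* Continue under the assumption of Section 5.2. Put $\xi_G=\int y\,dG$, so that $\xi=\xi_G+\varepsilon\xi_H$. By (5.5), up to negligible errors, the first term of (4.2) is $|\xi_G|^2$, and
$$d(x)=\xi'x\ \text{ in }L^2(G),\qquad d(x)=\xi_G'x+\varepsilon r(x)\ \text{ in }L^2(H_1).$$
For a unit vector $e$, (5.4) and truncation at $t$ give $\int\{e'(x-\mu)\}^2\,dV\le3\varepsilon t^2$. Consequently $|\int(x-\mu)\,dV|\le3\varepsilon t$.

When $\mu=0$ we thus have $|\xi_G|\le3\varepsilon t$. Then (5.6) gives $\int d^2\,dH_1\le C\varepsilon^2\omega^2$, while the last term of (4.2) is at most negligible. Therefore
$$\Psi(F)\le C\varepsilon^2\omega.\tag{5.7}$$

For general $\mu$ we have $|\xi_G|\ge0.85|\mu|-3\varepsilon t$, and
$$\begin{aligned}\int(\xi'x)^2\,dG-|\xi|^2&\ge(1-\varepsilon)\{|\xi|^2+(\xi'\mu)^2\}-4\varepsilon(\xi'\mu)^2-6\varepsilon t^2|\xi|^2-|\xi|^2\\&\ge-7\varepsilon t^2|\xi|^2.\end{aligned}$$
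Up to a negligible error, the last term of (4.2) is therefore at least
$$-7|\xi|^2/s\ge-14|\xi_G|^2/s-14\varepsilon^2s.$$
The two middle terms are together at least $-C\varepsilon^2\omega$, by (5.6) and $2d+\lambda d^2\ge-1/\lambda$. Since $s\ge t\ge28$,
$$\Psi(F)\ge\tfrac12|\xi_G|^2-C\varepsilon^2\omega.\tag{5.8}$$
For $|\mu|\ge b=C\varepsilon\sqrt\omega$, with $C$ large enough, this exceeds the bound (5.7) by at least $\varepsilon^2\omega$.

It remains to allow for frequent rejection. The statistic $\widehat\Psi$ is bounded by a fixed power of $\Gamma$. Choose $\tau_0$, a fixed negative power of $\Gamma$, with $\tau_0|\widehat\Psi|\le\eta/4$. Our kernel is
$$\mathbf 1\{\text{the first pair is rejected}\}+\tau_0\widehat\Psi,$$
rescaled to $[0,1]$.

At $\mu=0$ the indicator contributes at most $e^{-ct^2}$ to the expectation. Now take $|\mu|\ge b$. If the rejection probability is at least $\eta$, the expectation exceeds that at $\mu=0$ by at least $\eta/2-e^{-ct^2}$. Otherwise (5.7) and (5.8) give an excess of at least $\tau_0\varepsilon^2\omega-e^{-ct^2}$. Both exceed $(\varepsilon/p)^C$, also after rescaling. The kernel is invariant, and (5.1) gives $b\le C\varepsilon B\log(p/\varepsilon)$. This completes the proof of Theorem 1. ∎

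**6. Estimation of the covariance matrix.** Consider finally the model $\mathcal N(0,\Sigma)$. Define a bias bound with margin $\tau$ as in (1.2), now measuring the error by the total variation distance between the two normal distributions. A lower bound for this model applies all the more when the mean is also unknown. The exponent of $p$ below agrees with the sample size that Diakonikolas and Kane (2021) found necessary for robust covariance testing.

**Theorem 2.** *Let $p\ge2$, $0<\varepsilon\le1/20$ and $0<\tau\le1$. If a criterion of order $m$ has total variation bias bound $b$ with margin $\tau$, then*
$$b\ge c\min\Bigl[1,\ \frac{\varepsilon}{\log(2m/\tau)}\max\Bigl\{1,\frac{p^2}{1+\varepsilon m}\Bigr\}^{1/4}\Bigr].$$

*Proof.* Put $q=\lfloor p/2\rfloor$ and $D=\lceil C\log(2m/\tau)\rceil$, with $C$ large. The argument opening Section 2 gives $b>\varepsilon$. This suffices if $p^2\le1+\varepsilon m$ or $D>\sqrt q$, so assume neither. For a small constant $c_0$, use Lemma 1 with
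$$L^4=\frac{c_0q^2}{1+\varepsilon m},\qquad\delta=\min\Bigl\{1,\frac{\varepsilon L}{2D}\Bigr\}.$$

Write an observation as $(x,y)\in\mathbb R^q\times\mathbb R^q$, adding an independent standard normal coordinate if $p$ is odd. Let $W$ be a $q\times q$ matrix of independent $\mathcal N(0,q^{-2})$ entries, and let $\Theta$ be independent and uniform on a large ball of matrices. Given these, let $P_i$ be the law defined by
$$x\sim\mathcal N(0,I),\qquad y=(\Theta+AW)x+\sigma_AZ,\qquad\sigma_a^2=1-a^2/q,$$
with $A\sim\pi_i$. Here $\sigma_A^2\ge1/2$. The distribution $P_i$ is a contamination of the normal law $\mathcal N(0,\Sigma_i)$ obtained at $A=a_i$. The matrix $\Sigma_i$ is determined by $\Theta_i=\Theta+a_iW$.

Except with probability at most $e^{-D}$, the Frobenius norm of $W$ is at least $1/2$. The Paley–Zygmund inequality then gives $|Wx|^2\ge1/8$ with probability at least $1/12$. The two normal laws are consequently at distance at least $c\delta$. If $b\le c\delta$, the analogue of (3.2) has expectation at least $2\tau-4e^{-D}$.

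As in Section 3, $\Theta_j$ becomes independent of $W$ as the ball grows. We therefore reach a contradiction once we show that samples of $m$ pairs
$$\bigl(x,\ (A-a_j)Wx+\sigma_AZ\bigr)$$
are within $Cme^{-D/2}$ in total variation under the two label distributions.

Again change one observation at a time. Reveal the other observations with their labels, and also the $x$ of the remaining one. Put
$$M=\sum_l(A_l-a_j)^2x_lx_l'/\sigma_{A_l}^2,\qquad s^2=x'(q^2I+M)^{-1}x.$$
The posterior law of $Wx$ is $\mathcal N(\zeta,s^2I)$. Given the labels and all the $x$'s, its mean $\zeta$ is distributed as $\mathcal N(0,\gamma I)$, where
$$0\le\gamma=|x|^2/q^2-s^2\le x'Mx/q^4.$$
Moreover $x'Mx\le2|x|^2\sum(A_l-a_j)^2g_l^2$, where the $g_l=x_l'x/|x|$ are independent standard normals. By (2.1),
$$\mathrm E\exp\{(A_l-a_j)^2g_l^2/(16L^2)\}\le e^{C\varepsilon}.$$
Markov's inequality and chi-squared tail bounds now show that, except with probability $Ce^{-D}$,
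$$\bigl||x|^2-q\bigr|\le C\sqrt{qD},\qquad\gamma\le CL^2(\varepsilon m+D)/q^3,\qquad|\zeta|^2\le Cq\gamma.\tag{6.1}$$
On this event $L^2\gamma\le Cc_0D/q$ and $L^2|\zeta|^2\le Cc_0D$.

For label $a$, the predictive law of the remaining response is normal, with mean $(a-a_j)\zeta$ and covariance $\{1+h(a)\}I$, where
$$h(a)=(a-a_j)^2(s^2-1/q)+(a_j^2-2aa_j)/q.$$
The choice of $\sigma_a$ has cancelled the leading term here. For complex $|a|\le3L$, the bounds (6.1) give
$$\sqrt q\,|h(a)|\le CL^2\sqrt D/q+CL^2\gamma\sqrt q+7L/\sqrt q\le Cc_0^{1/4}\sqrt D.$$
In particular $|h(a)|\le1/2$ when $c_0$ is small.

The predictive density $\ell_a$ relative to $\mathcal N_0$ thus extends to an analytic function of $a$ on this disc, with values in $L^2(\mathcal N_0)$. A Gaussian integration gives
$$\|\ell_a\|^2\le(1-|h|^2)^{-q/2}\exp\Bigl\{\frac{|a-a_j|^2|\zeta|^2}{1-|h|}\Bigr\}\le\exp(q|h|^2+32L^2|\zeta|^2)\le e^D$$
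for small $c_0$. By Cauchy's estimate, the Taylor coefficient of $a^l$ has norm at most $e^{D/2}(3L)^{-l}$. The first $D$ moments of $\pi_0$ and $\pi_1$ agree, so
$$\Bigl\|\int\ell_a\,d(\pi_0-\pi_1)\Bigr\|\le2e^{D/2}\sum_{l>D}3^{-l}\le e^{-D/2}.$$
Adding the exceptional probabilities and summing over the $m$ steps finishes the proof. ∎

Several questions remain. We have no matching upper bound for Theorem 2, or for orders one and two in Theorem 1. We do not know whether the margin requirement can be dropped. The kernel of Section 5 searches over subsets and is not claimed to be fast to compute. Finally, the lower bounds concern criteria fixed in advance. They do not cover Hjort's robust Kullback–Leibler method when its kernel comes from a pilot estimate based on the whole sample.
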